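# One inequality for the Douglas–Rachford splitting method in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Assuming a primal–dual solution with zero gap, Dong proved that a variant of the Douglas–Rachford (DR) method for semidefinite programming converges, and that for the DR method itself a merit function is nonincreasing and is $o(1/k)$. We derive both theorems from one inequality, applied first to an iterate and a solution, and then to two consecutive iterates. The inequality is obtained by expanding a single inner product. The proof is self-contained and uses no resolvents, reflections or fixed point theorems. Under the same assumption, it also gives the $o(1/k)$ rate for Dong's variant when the extra multiplier step has constant length.

**Keywords** Semidefinite programming · Douglas–Rachford splitting method · Complementarity · Iteration complexity

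**Mathematics Subject Classification** 90C22 · 90C25 · 65K05

## 1 Introduction

Write $S^n$ for the space of real symmetric matrices of order $n$, and $X\succeq0$ when $X\in S^n$ is positive semidefinite. Given $C\in S^n$, $b\in R^m$ and a linear map $\mathcal A\colon S^n\to R^m$, consider the semidefinite program (SDP)

$$\text{Minimize } \langle C,X\rangle\quad\text{subject to}\quad \mathcal AX=b,\quad X\succeq0, \tag{1}$$

together with its dual

$$\text{Maximize } b^Ty\quad\text{subject to}\quad Z=C-\mathcal A^*y\succeq0. \tag{2}$$

Dong [1] studied a method for these problems that modifies the DR method of Lions and Mercier [2] by an extra multiplier step of length $\mu_k\ge0$. He measured progress by the merit function

$$f(X,y,\alpha)=\|\mathcal AX-b\|^2+\alpha^{-2}\left\|X-[X-\alpha(C-\mathcal A^*y)]_+\right\|^2,$$

where $\alpha>0$ is the step size and $[\cdot]_+$ is the projection onto the positive semidefinite cone. When (1) and (2) have solutions with zero gap, he obtained two results.

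- The iterates converge to a primal–dual solution [1, Theorem 1].
- In the DR case $\mu_k\equiv0$, the sequence $f(X^k,y^k,\alpha)$ is nonincreasing and is $o(1/k)$ [1, Theorem 2].

His proofs rest on two separate projection estimates, which follow He [3] and Sun [4], and on a proposition about sequences from [5]. The rate also depends on the convergence theorem.

For the DR case there are shorter routes. He and Yuan [6] gave a simple proof of an $O(1/k)$ bound on the squared residual. Davis and Yin [7] obtained $o(1/k)$ for averaged fixed point iterations, and theirs is the simplest earlier approach we know. To apply it here, one recasts the SDP as a monotone inclusion, identifies the method with an averaged composition of two reflected resolvents, shows that this composition is nonexpansive, and translates the conclusion back. This identification is for $\mu_k\equiv0$, so Dong's first theorem still needs its own proof.

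Can both theorems be read off directly from the iteration? We show that they can. One short computation in the variables $(X,y)$ replaces both the reduction just described and the separate treatment of the multiplier step. It also yields the $o(1/k)$ rate for every admissible constant $\mu_k\equiv\mu$. This answers the question raised after Theorem 2 in [1] when $\alpha$ and $\mu$ are eventually constant and the linear systems are eventually solved exactly, as recommended there.

Section 2 records two facts about the cone, and Sect. 3 states the method. The whole convergence analysis is in Sect. 4. Section 5 compares it with earlier proofs and identifies what is borrowed. Section 6 treats the implementable version, and Sect. 7 concludes.

## 2 Preliminaries

We use the trace inner product on $S^n$, the Euclidean one on $R^m$, and their sum on $S^n\times R^m$. All induced norms are written $\|\cdot\|$, and $\|\mathcal A\|$ is the operator norm. Call $(P,Q)$ a *complementary pair* if $P\succeq0$, $Q\succeq0$ and $\langle P,Q\rangle=0$. The next lemma is classical; part (b) is Moreau's decomposition [8].

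**Lemma 1**

(a) *Any two complementary pairs satisfy $\langle P-P',Q-Q'\rangle\le0$.*

(b) *$P=[V]_+$ if and only if $(P,P-V)$ is complementary.*

*Proof* Positive semidefinite matrices have nonnegative inner products. This gives (a), whose left side equals $-\langle P,Q'\rangle-\langle P',Q\rangle$. For (b), the spectral theorem provides a complementary pair with $V=P-Q$. For any such pair and any $U\succeq0$,

$$\|U-V\|^2=\|U-P\|^2+2\langle U,Q\rangle+\|Q\|^2,$$

which is smallest exactly at $U=P$. □

Call $w=(X,y)$ a *solution* if $\mathcal AX=b$ and $(X,\,C-\mathcal A^*y)$ is complementary. By Lemma 1(b), this is the system

$$\mathcal AX=b,\qquad X=[X-(C-\mathcal A^*y)]_+$$

used in [1]. A solution is optimal for (1) and (2), because the gap $\langle C,X\rangle-b^Ty=\langle X,Z\rangle$ is nonnegative for all feasible pairs and vanishes at a solution.

## 3 Method

Fix $\alpha>0$ and $0<\sigma\le1$. Let the numbers $\mu_k\ge0$ and $\gamma_k>0$ satisfy

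$$\mu_k\|\mathcal A\|\le2(1-\sigma),\qquad \tau:=\inf_k\gamma_k(2\sigma-\gamma_k)>0. \tag{3}$$

Define the linear map

$$L(X,y)=(X-\alpha\mathcal A^*y,\ y+\alpha\mathcal AX).$$

Since $\langle Lw,w\rangle=\|w\|^2$, we have $\|Lw\|\ge\|w\|$, and $L$ is invertible. The iterates $w^k=(X^k,y^k)$ are generated as follows.

Step 0. Take any $w^0\in S^n\times R^m$ and put $k=0$.

Step 1. Form $\bar y^k=y^k-\mu_k(\mathcal AX^k-b)$ and $P^k=[X^k-\alpha(C-\mathcal A^*\bar y^k)]_+$.

Step 2. Obtain $w^{k+1}$ from

$$Lw^{k+1}=Lw^k-\gamma_kd^k,\qquad d^k:=\left(X^k-P^k,\ \alpha(\mathcal AX^k-b)\right). \tag{4}$$

Increase $k$ by one and return to Step 1.

Method 1 of [1] has $\sigma<1$, $\gamma_k\equiv\gamma\in(0,2\sigma)$ and $\mu_k\le2(1-\sigma)/\max\{1,\|\mathcal A\|^2\}$. These choices satisfy (3), because $t\le\max\{1,t^2\}$. The DR method is the case $\sigma=1$, $\mu_k\equiv0$, $\gamma_k\equiv\gamma\in(0,2)$.

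## 4 Convergence properties

Our hypothesis on the SDP is that of [1].

**Assumption 1** A solution exists.

For $\mu\ge0$ and any point $w=(X,y)$, put

$$Z=C-\mathcal A^*y,\qquad s=\alpha(\mathcal AX-b),\qquad P=[X-\alpha Z-\mu\mathcal A^*s]_+,\qquad R=X-P,$$

and let $d_\mu(w)=(R,s)$. Then $d^k=d_{\mu_k}(w^k)$. By Lemma 1(b), $d_\mu$ vanishes at every solution, and for every $w$ the pair

$$(P,Q)=(X-R,\ \ \alpha Z+\mu\mathcal A^*s-R) \tag{5}$$

is complementary.

**Lemma 2** *Let $\mu\ge0$, $\mu\|\mathcal A\|\le2(1-\sigma)$ and $\gamma>0$, and write $d=d_\mu$. Given two points $w,w'$, let $\Delta$ denote the value of a quantity at $w$ minus its value at $w'$. Then*

$$\|L\Delta w-\gamma\Delta d\|^2\le\|L\Delta w\|^2-\gamma(2\sigma-\gamma)\|\Delta d\|^2. \tag{6}$$

*Proof* Since $\Delta s=\alpha\mathcal A\Delta X$, we have $L\Delta w-\Delta d=(\Delta P-\alpha\mathcal A^*\Delta y,\ \Delta y)$. Hence

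$$
\begin{aligned}
\langle\Delta d,\,L\Delta w-\Delta d\rangle
&=\langle\Delta P,\ \Delta R+\alpha\mathcal A^*\Delta y\rangle &&\text{as }\Delta X-\Delta R=\Delta P\\
&=\langle\Delta P,\ \mu\mathcal A^*\Delta s-\Delta Q\rangle &&\text{by (5)}\\
&\ge\mu\langle\Delta X-\Delta R,\ \mathcal A^*\Delta s\rangle &&\text{by Lemma 1(a)}\\
&\ge-\mu\|\mathcal A\|\,\|\Delta R\|\,\|\Delta s\| &&\text{as }\langle\Delta X,\mathcal A^*\Delta s\rangle=\|\Delta s\|^2/\alpha .
\end{aligned}
$$

The last expression is at least $-(1-\sigma)\|\Delta d\|^2$. Thus $\langle\Delta d,L\Delta w\rangle\ge\sigma\|\Delta d\|^2$, and expanding the left side of (6) finishes the proof. □

**Theorem 1** *Under Assumption 1 and condition (3), $\sum_k\|d^k\|^2<\infty$ and $w^k$ converges to a solution.*

*Proof* Apply (6) to $w^k$ and any solution $w^*$, with $\mu=\mu_k$ and $\gamma=\gamma_k$. By (4),

$$\|L(w^{k+1}-w^*)\|^2\le\|L(w^k-w^*)\|^2-\tau\|d^k\|^2. \tag{7}$$

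So the series converges, and $\{w^k\}$ is bounded and has a cluster point $w^\infty$. Since $d^k=(R^k,s^k)\to0$ and $\mu_k\|\mathcal A\|\le2$, we get $\mathcal AX^\infty=b$, and passing to the limit in (5) shows that $(X^\infty,\alpha Z^\infty)$ is complementary. We may therefore take $w^*=w^\infty$ in (7). The sequence $\|L(w^k-w^\infty)\|$ is then nonincreasing and has a subsequence tending to zero, so $w^k\to w^\infty$. □

**Theorem 2** *Under Assumption 1 and condition (3), suppose that $\mu_k\equiv\mu$. Then $\|d^k\|^2$ is nonincreasing and is $o(1/k)$. In particular, for the DR method with any $\alpha>0$ and $\gamma\in(0,2)$, the sequence $f(X^k,y^k,\alpha)=\|d^k\|^2/\alpha^2$ is nonincreasing and is $o(1/k)$.*

*Proof* Apply (6) to $w^k$ and $w^{k+1}$, with $\gamma=\gamma_k$. Here $L\Delta w=\gamma_kd^k$ and $L\Delta w-\gamma_k\Delta d=\gamma_kd^{k+1}$, so $\|d^{k+1}\|\le\|d^k\|$. Since $\sum_i\|d^i\|^2$ converges,

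$$\frac k2\,\|d^k\|^2\le\sum_{i=\lfloor k/2\rfloor}^{k}\|d^i\|^2\longrightarrow0. \qquad\square$$

This completes the proof of both theorems of [1]. The stopping test there uses $f(X^k,y^k,1)$, so we also record the rate for an arbitrary parameter in $f$.

**Corollary 1** *Under Assumption 1 and condition (3), with $\mu_k\equiv\mu$, we have $f(X^k,y^k,\beta)=o(1/k)$ for every $\beta>0$.*

*Proof* The projection is nonexpansive, since Lemma 1(a) gives $\|\Delta P\|\le\|\Delta P-\Delta Q\|$. Put $t=\beta/\alpha$. The pair (5) satisfies $P=[P-tQ]_+$ by Lemma 1(b), so

$$\|X-[X-\beta Z]_+\|\le\|R\|+\|R+t(\mu\mathcal A^*s-R)\|\le(2+3t)\|d_\mu(w)\|.$$

Also $\|\mathcal AX-b\|\le\|d_\mu(w)\|/\alpha$. Now apply Theorem 2. □

Under these hypotheses, the test $f\le\epsilon$ is thus met after $o(1/\epsilon)$ iterations.

*Remark* Section 6.1 of [1] also allows nonsymmetric matrices. To cover them, work in $R^{n\times n}$ and replace $Q\succeq0$ by $Q+Q^T\succeq0$ in the definition of a complementary pair. In Lemma 1(b), the skew part of $-V$ is absorbed into $Q$. The proofs are otherwise unchanged.

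## 5 Relations to existing proofs

We first compare the argument with [1]. Lemma 2 does the work of Lemmas 5 and 6 there, and of the estimates (18) and (23)–(25). The proposition from [5] is not needed, and the rate no longer relies on convergence of the iterates.

Next consider the operator approach; see [9] for its formulation in conic programming. Let $F(w)=\alpha(C-\mathcal A^*y,\ \mathcal AX-b)$ and $\Pi(X,y)=([X]_+,y)$. For $\mu=0$, the substitution $z=w+F(w)$ gives

$$z-2d_0(w)=(2\Pi-I)\left(2(I+F)^{-1}-I\right)z.$$

One shows that $\Pi$ and $(I+F)^{-1}$ are firmly nonexpansive, passes to their reflections, composes them, and derives the contraction inequality for an averaged map. These steps are the resolvent versions of [7, Propositions 1–3]. One then matches fixed points with solutions and applies [7, Theorem 1], which in turn quotes the monotonicity and summability of the squared residuals from earlier work.

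Our argument reaches the contraction inequality without any of these intermediate maps. Moreover, the multiplier step costs only the one term $\mu\mathcal A^*\Delta s$. The reflection formula does not account for this step, since it forces $\langle\Delta d,L\Delta w-\Delta d\rangle\ge0$, which can fail for $\mu>0$. For example, take $n=m=1$, $\mathcal A=\alpha=1$, $b=C=0$ and $0<\mu<2$. At $w=(1,1)$ and $w'=(0,2)$, this inner product equals $-\mu^2$.

Several ideas here are not new.

- For $\mu=0$, Lemma 2 is the firm nonexpansiveness of the DR operator [2, 10] in other coordinates. Bauschke and Moursi [11, Sect. 2] give inner product identities underlying that property.
- Comparing an iterate with a solution and with its successor is the standard argument for proximal and averaged iterations [12, 6, 7]. The end of the proof of Theorem 1 is the usual Fejér argument.
- The last line of the proof of Theorem 2 is the classical Abel–Olivier argument for monotone series, used for this purpose in [7, Lemma 3].

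Our contribution is the direct two-point inequality (6) with the multiplier step included, which lets one computation serve for both theorems.

## 6 The implementable version

Dong's algorithm SDPsplit [1, Sect. 6] allows a variable step size $\alpha_k$, and its parameters $\mu_k,\gamma_k$ satisfy (3). After Step 1, it sets $w^{k+1}=w^k+(U,u)$, where

$$(\alpha_k^{-2}I+\mathcal A\mathcal A^*)u=-\gamma_k\alpha_k^{-1}(\mathcal AP^k-b),\qquad U=-\gamma_k(X^k-P^k)+\alpha_k\mathcal A^*u. \tag{8}$$

Sections 6.2 and 6.4 of [1] recommend keeping $\mu_k$ constant, freezing $\alpha_k$ after finitely many iterations, and solving (8) by Cholesky factorization from then on.

**Corollary 2** *Let Assumption 1 hold. Suppose that, from some iteration on, SDPsplit uses constant $\alpha_k=\alpha$ and $\mu_k=\mu$ and solves (8) exactly. Then its iterates converge to a solution, and $f(X^k,y^k,\beta)=o(1/k)$ for every $\beta>0$.*

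*Proof* From that iteration on, (8) gives $U-\alpha\mathcal A^*u=-\gamma_kR^k$ and

$$u+\alpha\mathcal AU=(I+\alpha^2\mathcal A\mathcal A^*)u-\gamma_k\alpha\mathcal AR^k=-\gamma_ks^k.$$

These are the two components of (4). Theorem 1 and Corollary 1 therefore apply to the tail of the sequence. □

## 7 Conclusions

For an SDP that has a primal–dual solution with zero gap, both of Dong's theorems follow from two substitutions in inequality (6). The same substitutions extend the $o(1/k)$ rate to every admissible constant multiplier step. When $\mu_k$ varies freely subject to (3), we obtain convergence and square summability of the residuals, but we make no claim about an $o(1/k)$ rate for the last iterate.

## References

1. Dong, Y.D.: Douglas–Rachford splitting method for semidefinite programming. J. Appl. Math. Comput. **51**, 569–591 (2016)
2. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
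3. He, B.S.: Inexact implicit methods for monotone general variational inequalities. Math. Program. **86**, 199–217 (1999)
4. Sun, X.Z.: A descent property of implicit method for monotone variational inequality. Numer. Math. J. Chin. Univ., 75–80 (2002) (in Chinese; as cited in [1])
5. Dong, Y.D.: The proximal point algorithm revisited. J. Optim. Theory Appl. **161**, 478–489 (2014)
6. He, B.S., Yuan, X.M.: On the convergence rate of Douglas–Rachford operator splitting method. Math. Program. **153**, 715–722 (2015)
7. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer (2016). Numbering as in arXiv:1406.4834
8. Moreau, J.J.: Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. C. R. Acad. Sci. Paris **255**, 238–240 (1962)
9. O'Donoghue, B.: Operator splitting for a homogeneous embedding of the linear complementarity problem. SIAM J. Optim. **31**, 1999–2023 (2021)
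10. Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992)
11. Bauschke, H.H., Moursi, W.M.: On the Douglas–Rachford algorithm. Math. Program. **164**, 263–284 (2017)
12. Brézis, H., Lions, P.L.: Produits infinis de résolvantes. Israel J. Math. **29**, 329–345 (1978)
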